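# Monitoring Individual Histories from an Anonymous Lending Log

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime monitor can track the average credit score of a population from a log that shows scores and outcomes but no names. The average does not reveal whether gains and losses fall on the same people. We ask whether the same log suffices to monitor averages of bounded functions of *individual histories*, such as the fraction of people who end below their initial score. We use the lending model of Henzinger, Karimi, Kueffner and Mallik, with $N$ people and $k$ scores. We assume that outcomes depend on the applicant only through the current score; otherwise the policy is adaptive and unknown. We give a simple monitor with error $O(\sqrt{k\log\log N/N})$ at any given time $t\ge N$, however large. For $5\le k\le N^{0.49}$, this is optimal in the worst case over properties and times, including the iterated logarithm. When $k$ is unrestricted, a second monitor still has vanishing error, and the optimal worst-case error for runs of at least $\sqrt N$ steps is $(\log N)^{-\Theta(1)}$.

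## 1 Introduction

Decisions about people change the population on which later decisions are made. Henzinger et al. [1] showed how a third party can monitor this feedback without knowing the decision-maker's policy. In their lending example, every repayment or default changes the average credit score by a known amount. Their monitor subtracts these changes and averages what remains.

Consider a bank whose log contains a thousand defaults from score 5 to score 4, followed by a thousand repayments from 4 to 5. The distribution of scores is unchanged. Perhaps everyone who defaulted has recovered. Perhaps none of them has, and other people were promoted. A watchdog would like to know which happened. It might also ask how many people were rejected five times in a row, or spent most of the year below a given score.

These questions concern entries of the log that belong to the same person. The log does not say which entries those are, and the change function required in [1] is unavailable. A monitor could guess the links, but the probabilities it needs depend on the unknown population. Its mistakes could then accumulate along ever longer histories.

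We show that they do not accumulate, provided that outcomes depend on the applicant only through the score. Each application creates one more link to guess, and also supplies evidence about the probabilities needed to guess it. We make this balance precise and obtain the following results.

- Relinking the log at random, from a maximum-likelihood population, has error $O(\sqrt{k\log\log N/\min(t,N)})$ for every bounded property of histories (Theorem 1).
- For $5\le k\le N^{0.49}$, no monitor does better in the worst case over properties and times $t\ge N$ (Theorem 2).
- With many scores, relinking can have constant error. A second monitor has error $O((\log N)^{-1/40}+t^{-1/2})$ for every $k$ (Theorem 3). No rate polynomial in $N$ holds uniformly over $k$ and $t\ge\sqrt N$, even for the fraction of people harmed (Theorem 4).

### Related Work

The closest work is [1], together with the later treatment of additive dynamics by Cano et al. [2]. Both assume that the change in the monitored quantity is known. The lending dynamics originate with Liu et al. [3].

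Synthetic panels [4] and methods for estimating Markov chains from aggregate counts [5] recover mobility from unlinked data under a fixed statistical model. Our linking probabilities resemble those used to analyze pool mixes of known size [6]. Our estimate of the population is related to removal sampling [7]. To our knowledge, these works give no guarantee for whole histories under an unknown adaptive policy.

We borrow several techniques. Evaluating a likelihood at a midpoint is standard [8]. Iterated-logarithm lower bounds for sequential inference go back to Farrell [9], and our multiscale prior is in the spirit of Duchi and Haque [10]. Section 5 uses polynomial approximation and moment matching, as in Wu and Yang [11]. Placing the matching distribution on squares follows Špalek [12].

## 2 Problem Setup

### 2.1 The Anonymous Lending Model

There are $N\ge16$ people with scores in $\{0,\dots,k-1\}$. Initially, an unknown number $n(x)$ of them have score $x$. At step $s$, a uniformly random person applies for a loan. The *outcome* is a rejection, a repayment or a default. It changes the applicant's score by $0$, $+1$ or $-1$, respectively, except that scores stay in range.

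The *log* records the old score $X_s$, the outcome, and the new score $X'_s$. The *policy* comprises the behavior of both the bank and the applicants.

**Assumption 1.** Each outcome is a function of the earlier log, of $X_s$, and of private randomness independent of the sampling of applicants.

This assumption is not needed in [1], but it cannot be dropped here. Start half the people at score 0 and half at 1, and let the second half default. Then lift one of the two halves to score 1. Both choices give the same law for the log, although one leaves nobody worse off and the other leaves half the people worse off.

Let $F_s(x)$ be the net flow into score $x$ before step $s$. It can be read from the log, and the number of people at $x$ is $n_s(x)=n(x)+F_s(x)$.

### 2.2 Properties of Individual Histories

The *history* $H_i$ of person $i$ consists of their initial score and the times and outcomes of their applications up to time $t$. A *well-being function* $f$ maps histories to $[0,1]$ and may depend on $N,k,t$. We monitor
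$$\varphi_t=\frac1N\sum_{i=1}^N f(H_i).$$
The *harmed fraction* is the case where $f$ indicates that the current score is below the initial one. Demographic groups can be represented by disjoint ranges of scores.

### 2.3 The Monitoring Problem

**Problem 1.** Given $N,k,f$ and the first $t$ entries of the log, output $\hat\varphi$ such that
$$\mathbb P(|\hat\varphi-\varphi_t|\le\varepsilon)\ge1-\delta$$
for every initial population and every policy satisfying Assumption 1.

Let $\mathcal E(N,k,t)$ be the supremum over $f$ of the infimum of achievable $\varepsilon$ at $\delta=1/10$. Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

## 3 An Interval Estimator for Properties of Histories

### 3.1 Warm-Up: Who Repaid?

Someone defaults from 5 to 4, and the next applicant at score 4 repays. If $r$ people then have score 4, this is the same person with probability $1/r$.

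After $v$ applications at a score of stable size, we expect to know that size to relative error $v^{-1/2}$. Using the estimate should cost about $1/v$ in relative entropy per link, and hence a constant for all $v$ links together. The total cost is then about $k$, shared among $N$ histories. This suggests an error of $\sqrt{k/N}$, independent of time. We will see that feedback adds an iterated logarithm.

### 3.2 The Runtime Monitor

Fix the log. A vector $m$ of nonnegative integers is *feasible* if
$$c_s^m:=m(X_s)+F_s(X_s)\ge1\qquad\text{for all }s\le t.$$
Feasibility is a separate lower bound on each $m(x)$, and it implies $m+F_s\ge0$. Write $|m|=\sum_xm(x)$.

A *replay from $m$* starts with $m(x)$ tokens in urn $x$. At step $s$, it draws a uniform token from urn $X_s$ and links it to a new token, labeled $s$, which is placed in urn $X'_s$. The resulting $|m|$ chains of tokens are histories. The log fixes which labels enter each urn, so the draws from different urns are independent.

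Let $\mu_m(\pi)$ be the expected number of chains with history $\pi$, and put $\mu_m(f)=\sum_\pi\mu_m(\pi)f(\pi)$. If $\pi$ is compatible with the log and starts at $x_0$, then
$$\mu_m(\pi)=m(x_0)\prod_{s:\ \pi\text{ applies}}\frac1{c_s^m}\ \prod_{\substack{s:\ \pi\text{ is at }X_s\\ \text{but does not apply}}}\Big(1-\frac1{c_s^m}\Big).\tag{1}$$

**Algorithm 1: RelinkMonitor**

1. For each $x$, let $\hat n(x)$ be a feasible integer maximizing the concave function
$$\Lambda_x(z)=\sum_{s\le t:\,X_s=x}\log(z+F_s(x))-\frac{zt}N.$$
2. Run one replay from $\hat n$, and let $G$ be the sum of $f$ over its histories.
3. Return $\hat\varphi=\min(1,G/N)$.

Step 1 needs only a binary search for each score.

### 3.3 Soundness of the Interval Estimator

Soundness rests on three lemmas, proved in Appendix A. The first shows that the missing names matter little when the initial population is known.

**Lemma 1.** Given the log and the policy's randomness, the true histories are distributed as a replay from $n$. For every feasible $m\ne0$ and $\varepsilon\in(0,1]$, a replay from $m$ satisfies
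$$\mathbb P\big(|G-\mu_m(f)|\ge\varepsilon|m|\big)\le2e^{-\varepsilon^2|m|/8}.$$

The second bounds the sensitivity of a replay by the curvature of the likelihood. Define $\Gamma=\sum_x\Gamma_x$, where
$$\Gamma_x(m,m')=\Lambda_x\Big(\frac{m(x)+m'(x)}2\Big)-\frac{\Lambda_x(m(x))+\Lambda_x(m'(x))}2=\sum_{s:\,X_s=x}\log\frac{c^m_s+c^{m'}_s}{2\sqrt{c^m_sc^{m'}_s}}.$$

**Lemma 2.** For feasible $m,m'$, with $\Gamma=\Gamma(m,m')$,
$$\|\mu_m-\mu_{m'}\|_1\le\sqrt{40(|m|+|m'|)\Gamma}+\|m-m'\|_1,$$
$$\|\sqrt{\mu_m}-\sqrt{\mu_{m'}}\|_2\le\sqrt{40\,\Gamma}+\sqrt2\,\|\sqrt m-\sqrt{m'}\|_2.$$

The third controls this curvature at the estimate. Put $\tau=t/N$, $\xi_x=\hat n(x)-n(x)$ and $\bar n(x)=\frac1t\sum_{s\le t}n_s(x)$. With $0/0=0$, define
$$\mathcal L_x=\Gamma_x(\hat n,n)+\frac{\tau\xi_x^2}{\bar n(x)+|\xi_x|},\qquad \mathcal L_S=\sum_{x\in S}\mathcal L_x.$$

**Lemma 3.** There are random variables $W_x\ge1$ such that $\mathcal L_x\le128\log W_x$ and $\mathbb E\prod_{x\in S}W_x\le(C\log N)^{|S|}$ for every fixed set $S$ of scores.

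**Theorem 1.** Under Assumption 1, for every $f$, $t\ge1$ and $\delta\in(0,1/2]$, RelinkMonitor satisfies
$$|\hat\varphi-\varphi_t|\le C\sqrt{\frac{k\log\log N+\log(1/\delta)}{\min(t,N)}}$$
with probability at least $1-\delta$.

*Proof.* Let $m$ equal $\hat n$ on a set $S$ and $n$ elsewhere, and suppose $\mathcal L_S\le\min(t,N)$. By Cauchy–Schwarz, $r=\|m-n\|_1$ satisfies
$$r^2\le(N+r)\mathcal L_S/\tau.\tag{2}$$
Hence $r\le2N$ and $|m|\le3N$. Lemma 2 now gives
$$\frac{\|\mu_m-\mu_n\|_1}N\le15\sqrt{\frac{\mathcal L_S}{\min(t,N)}}.\tag{3}$$

Take $S$ to be all scores. Lemma 3 and Markov's inequality give $\mathcal L_S\le C(k\log\log N+\log(1/\delta))$ with probability $1-\delta/3$. If this bound exceeds $\min(t,N)$, the theorem is trivial. Otherwise, combine (3) with Lemma 1, applied to the true histories and to the replay. ∎

## 4 Optimality of the Monitor

A policy can control how fast the monitor learns the size of a score. Learning is fast while few people hold that score, and it nearly stops once many people are moved there. The policy can therefore wait, separately at each score, until the evidence is unusually ambiguous, and then freeze it. This forces the iterated logarithm even at a fixed time.

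**Theorem 2.** For all sufficiently large $N$ and all $5\le k\le N^{0.49}$,
$$c\sqrt{\frac{k\log\log N}N}\ \le\ \sup_{t\ge N}\mathcal E(N,k,t)\ \le\ C\sqrt{\frac{k\log\log N}N}.$$

The upper bound is Theorem 1. The lower bound is proved in Appendix B, using a well-being function built for the purpose.

## 5 A Lending Problem with Arbitrarily Many Scores

### 5.1 Problem Formulation

Give each person a different score, reject everyone, and take $t=N$. About a fraction $1/e$ of the people never apply. A score with $v\ge1$ applications gets $\hat n(x)=v$, and the replay leaves $v(1-1/v)^v$ of its people unsampled on average. This is zero for $v=1$ and at most $v/e$ otherwise. RelinkMonitor therefore reports at most $(1-1/e)/e+o(1)$.

We ask whether any monitor is consistent uniformly in $k$.

### 5.2 The Runtime Monitor

One application changes $\varphi$ by at most $1/N$, so a short final stretch of the log can be held out. The monitor uses $\hat n$ only at busy scores. At the other scores, it approximates the factors in (1) by polynomials in the unknown counts. It then evaluates these polynomials on the held-out entries, applying the estimator of [1] once for each factor of a monomial.

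**Theorem 3.** For all $k$ and $t\ge1$,
$$\mathcal E(N,k,t)\le C\big((\log N)^{-1/40}+t^{-1/2}\big).$$

**Theorem 4.** For all sufficiently large $N$, there are $k\le N$ and $t=\Theta(N/\log N)$ such that every monitor of the harmed fraction with $\delta=1/10$ has error at least $c(\log N)^{-9/2}$.

Both theorems are proved in Appendix C. Together they give
$$\sup_{k}\ \sup_{t\ge\sqrt N}\mathcal E(N,k,t)=(\log N)^{-\Theta(1)}.$$

## 6 Conclusion and Future Work

When outcomes depend on applicants only through their scores, an anonymous log suffices to monitor averages over individual histories, however long the run. The exponent of $\log N$ for unrestricted $k$ remains open. We also do not know whether the harmed fraction itself requires the rate of Theorem 2. Finally, our monitors store the log and we have not optimized their constants, so a practical version with small memory is a natural next step.

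## A Proofs of the Claims in Section 3

We use the standard inequalities
$$\|P-Q\|_1^2\le2\,\mathrm{KL},\qquad \|\sqrt P-\sqrt Q\|_2^2\le \mathrm{KL}\le\chi^2,\qquad \sum\min(P,Q)\ge\tfrac12e^{-\mathrm{KL}}.$$

**Proof of Lemma 1.** Fix the policy's randomness. By Assumption 1, every sequence of applicants compatible with the log produces that log, and each has probability $N^{-t}$. Every compatible prefix has exactly $c_s^n$ extensions at step $s$. The conditional law is therefore that of a replay.

For concentration, let $h_i$ be the conditional expectation of the final value of $f$ on chain $i$, given that chain so far. Fix $\lambda\in(0,1/2]$ and put $\phi(h)=\lambda h-2\lambda^2h^2$, so that $|\phi'|\le\lambda$ on $[0,1]$. We claim that $\exp\sum_i\phi(h_i)$ is a supermartingale.

Consider a draw among $r$ chains. The case $r=1$ is trivial, so let $r\ge2$. Suppose $h_i$ becomes $b_i$ if chain $i$ is drawn and $a_i$ otherwise, and put $V=\frac1r\sum_i(b_i-a_i)^2$. The increment of $\sum_i\phi(h_i)$ has mean
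$$-2\lambda^2(1-1/r)V\le-\lambda^2V.$$
Its random part is $\phi(b_I)-\phi(a_I)$ for a uniform index $I$. After centering, this has absolute value at most 1 and variance at most $\lambda^2V$. The claim follows from $e^u\le1+u+u^2$ for $|u|\le1$.

Consequently, $\mathbb Ee^{\lambda(G-\mu_m(f))}\le e^{2\lambda^2|m|}$. Take $\lambda=\varepsilon/4$, and repeat the argument for $1-f$. ∎

**Proof of Lemma 2.** First let $m\le m'$. Write $\mu_m=\sum_xm(x)Q_x^m$. Here $Q_x^m$ is the law of a history that starts at $x$ and, whenever it is at $X_s$, applies with probability $1/c_s^m$. The $\mu_m$-mass at $X_s$ at step $s$ is $c_s^m$. The chain rule therefore gives
$$\sum_xm(x)\,\mathrm{KL}(Q_x^m\|Q_x^{m'})=\sum_sc_s^m\,\mathrm{kl}(1/c_s^m,1/c_s^{m'}),\tag{4}$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws.

For integers $1\le a<b$, put $y=\log(b/a)$ and $u=1-a/b$. Using $\log z\le z-1$,
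$$a\,\mathrm{kl}(1/a,1/b)\le y-u\Big(1-\frac{b-a}{a(b-1)}\Big)\le y-u+2u^2\le5(y-u).$$
Moreover, $y-u=y-1+e^{-y}\le4\log\cosh(y/2)$, as one sees by comparing derivatives. Since $\cosh(y/2)=(a+b)/(2\sqrt{ab})$, the sum (4) is at most $20\Gamma$.

Changing first the laws $Q_x$ and then their weights yields
$$\|\mu_m-\mu_{m'}\|_1\le\sqrt{40|m|\Gamma}+\|m-m'\|_1,$$
$$\|\sqrt{\mu_m}-\sqrt{\mu_{m'}}\|_2\le\sqrt{20\Gamma}+\|\sqrt m-\sqrt{m'}\|_2.$$
In general, compare both vectors with their coordinatewise maximum. The two values of $\Gamma$ add up to $\Gamma(m,m')$, and Cauchy–Schwarz finishes the proof. ∎

**Proof of Lemma 3.** We have $\Lambda_x'(z)<0$ for $z\ge n(x)+N$, so $|\xi_x|\le N$. Let $\mathcal D$ consist of $0$ and the numbers $\pm2^j$ with $1/2\le2^j\le N$. For $d\in\mathcal D$, define
$$U_{x,d}=\prod_{s\le t}\Big(1+\frac d{n_s(x)}\Big)^{\mathbf 1[X_s=x]/2}\exp\Big(\frac{n_s(x)-\sqrt{n_s(x)(n_s(x)+d)}}N\Big).$$
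The first factor is read as 1 when $X_s\ne x$. The product is set to zero as soon as $n_s(x)+d<0$.

Fix any choices $d_x$. At step $s$, the product over $x$ of the first factors has conditional mean
$$1+\frac1N\sum_x\Big(\sqrt{n_s(x)(n_s(x)+d_x)}-n_s(x)\Big).$$
Since $1+u\le e^u$, the product $\prod_xU_{x,d_x}$ is a supermartingale starting at 1. Thus $W_x=\sum_{d\in\mathcal D}U_{x,d}$ satisfies the moment bound, and $W_x\ge U_{x,0}=1$.

If $\xi_x\ne0$, choose $d\in\mathcal D$ of the same sign with $|\xi_x|/4<|d|\le|\xi_x|/2$. Concavity and $\Lambda_x(\hat n(x))\ge\Lambda_x(n(x))$ give
$$\Lambda_x(n(x)+d)-\Lambda_x(n(x))\ge\Gamma_x/2.$$
Both $n$ and $\hat n$ are feasible, so $U_{x,d}>0$. Therefore
$$\begin{aligned}\log U_{x,d}&=\frac{\Lambda_x(n(x)+d)-\Lambda_x(n(x))}2+\frac1{2N}\sum_s\Big(\sqrt{n_s(x)+d}-\sqrt{n_s(x)}\Big)^2\\&\ge\frac{\Gamma_x}4+\frac{\tau d^2}{8(\bar n(x)+|d|)}\ \ge\ \frac{\mathcal L_x}{128},\end{aligned}$$
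where the first inequality uses Jensen's inequality. ∎

## B Proof of the Lower Bound in Section 4

All asymptotics are as $N\to\infty$, uniformly in $k$. Put
$$K=\lfloor(k-1)/4\rfloor,\quad M=\lfloor N/K\rfloor,\quad w=\lfloor M^{2/3}\rfloor,\quad J=\lfloor\sqrt{\log N}\rfloor,\quad A=\lfloor\tfrac12\sqrt{\log J}\rfloor.$$
For $1\le j\le J$, put $d_j=J^{J-j}$ and $t_j=\lfloor Nw/d_j^2\rfloor$. Then $A\to\infty$, $Ad_1=N^{o(1)}$ and $K/M=O(N^{-0.02})$.

**Step 1: the population and the policy.** Form $K$ blocks, each with $M$ people and four consecutive scores. Call the two middle scores the *gate* and the *pool*. Any remaining people stay at a spare score. Applications are rejected unless stated otherwise.

Each block has independent fair bits $b_1,\dots,b_J$. Its gate initially holds
$$\theta=2w+A\sum_jb_jd_j\in[2w,3w]$$
people, and its pool holds the rest. Let $F$ be the net flow into the gate.

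At first the block *cycles*: gate applicants move to the pool unless $F=-w$, and pool applicants move to the gate if $F<0$. The block's *record* consists of the sequence of sampled blocks, its own log entries, and its stopping decisions.

At time $t_j$, a cycling block draws a guess for $b_j$ from the conditional law of $b_j$ given the record and $b_1,\dots,b_{j-1}$. It *stops at level $j$* if the guess is wrong. If no guess is wrong, it is stopped by force at level $J$. After stopping, pool applicants move to the gate until $F=\lfloor M/4\rfloor$. This filling takes at most $N$ steps in expectation. By Chernoff's bound, all blocks complete it by $t^*=t_J+N$ with probability $1-o(1)$.

Given the sequence of sampled blocks, the blocks evolve independently up to $t^*$. In that period the gate holds at least $w$ people and the pool at least $M/2$. If both hold at least $u$, then changing $\theta$ by $\xi$ changes the law of the next entry by
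$$\mathrm{KL}\le\chi^2\le2\xi^2/(Nu).\tag{5}$$

**Step 2: a stopped block is ambiguous.** Let $p_j$ be the probability that the first $j-1$ guesses are right. Fix all bits except $b_j$, and note that the policy does not use $b_j$ before time $t_j$.

By (5), the two laws of the record through decision $j-1$ are within total variation $A/J$. Given that record, their continuations up to $t_j$ have divergence at most $2A^2$, and hence overlap at least $\frac12e^{-2A^2}$. A guess errs with probability at least half the overlap. Averaging over the other bits gives
$$p_j-p_{j+1}\ge\tfrac14e^{-2A^2}(p_j-A/J).$$
Since $e^{-2A^2}\ge J^{-1/2}$, a forced stop has probability $o(1)$.

If the conditional probabilities of $b_j$ are $q_0,q_1$, then each value occurs together with a wrong guess with probability $q_0q_1$. Thus $b_j$ is exactly uniform given the record at an unforced stop. By (5), the rest of the record up to $t^*$ is within divergence
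$$N^{o(1)}(1/w+w/M)=o(1)$$
of a continuation generated with $\theta=2w$. So the posterior of $b_j$ at time $t^*$ tends to uniform in probability.

Draw a second set of bits from the posterior given all records at $t^*$, and let $\theta'$ be the corresponding gate count. The two bits at the stopping level differ with probability at least $1/2-o(1)$. In that case, considering the first differing bit gives
$$|\theta-\theta'|\ge Ad_j/2.\tag{6}$$

**Step 3: a bounded statistic detects the difference.** For a history in the block, define
$$Y=\#\{\text{its applications at the gate up to }t_j\}-\tfrac1N\#\{s\le t_j:\text{it is at the gate}\}.$$
Put $\sigma_j^2=w^2/(Md_j^2)\ge1$. Let $h_j$ be $Y/\sigma_j$ clipped to $[-B,B]$, where $B$ is a large constant, and let $\rho=Y/\sigma_j-h_j$.

Write $\mu_\theta$ for the block's replay measure up to its stopping time $t_j$. Then $\mu_\theta(Y)$ is the number of gate applications minus $\frac1N\sum_{s\le t_j}(\theta+F_s)$. With $\xi=\theta-\theta'$, it follows that
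$$|\mu_\theta(Y)-\mu_{\theta'}(Y)|/\sigma_j=(1-o(1))\sqrt M\,|\xi|/d_j.\tag{7}$$

To control $\rho$, define
$$\tilde Y=\sum_{s\le t_j:\ X_s=\text{gate}}\mathbf 1[\text{at the gate}]\big(\mathbf 1[\text{applies}]-1/c_s^\theta\big).$$
With probability $1-o(1)$, the following hold for every $j$ up to the stopping level.

1. No gate application is rejected by time $t_j$. Indeed, $-F$ increases with probability at most $3w/N$ and, when positive, decreases with probability at least $M/(2N)$. It therefore reaches $w$ with probability at most $t_J2^{1-w}$.
2. By time $t_j$ there are at most $6w^2/d_j^2$ gate applications and $2Mw/d_j^2$ pool applications. This is Chernoff's bound.
3. We have $\mu_\theta((Y-\tilde Y)^2)\le M\sigma_j^2/\sqrt w$. In the real process, each person's $Y-\tilde Y$ is a martingale, and the conditional variances sum over people to at most $1/N$ per step. By Lemma 1, the left side thus has mean at most $t_j/N\le M\sigma_j^2/w$. Apply Markov's inequality and a union bound over $j$.

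These statements also hold for $\theta'$, which has the same joint law with the record.

Under $\mu_\theta/M$, the sum $\tilde Y$ is a martingale. By items 1 and 2, its squared increments sum to at most 7 plus the number of times the history enters the gate. That number is dominated by a binomial variable of mean at most $12\sigma_j^2$. Burkholder's inequality bounds the fourth moment of a martingale by a constant times the second moment of its sum of squared increments. Hence $\mu_\theta(\tilde Y^4)\le CM\sigma_j^4$. With item 3 and $(|z|-B)_+^2\le z^4/B^2$, we get
$$\mu_\theta(\rho^2)+\mu_{\theta'}(\rho^2)\le M(C/B^2+o(1)).$$

Item 2 and $\log\cosh(y/2)\le y^2/8$ give $\Gamma\le C\xi^2/d_j^2$. The initial counts contribute $O(|\xi|/\sqrt w)$ in Lemma 2, so $\|\sqrt{\mu_\theta}-\sqrt{\mu_{\theta'}}\|_2\le C|\xi|/d_j$. By Cauchy–Schwarz,
$$|\mu_\theta(\rho)-\mu_{\theta'}(\rho)|\le(C/B+o(1))\sqrt M\,|\xi|/d_j.$$

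Fix $B$ large enough and put $v(\theta)=\mu_\theta(h_j)$. By (6) and (7), each block satisfies
$$|v(\theta)-v(\theta')|\ge A\sqrt M/4\tag{8}$$
with probability at least $1/2-o(1)$. Let $E$ be the event that at least $K/10$ blocks satisfy (8). Markov's inequality, applied to the number of remaining blocks, gives $\mathbb P(E)\ge4/9-o(1)$.

**Step 4: aligning the blocks.** At time $t^*$, the policy draws $\theta'$ and one fair sign $\kappa$. It gives block $\beta$ the mark
$$u_\beta=\kappa\,\mathrm{sign}\big(v_\beta(\theta_\beta)-v_\beta(\theta'_\beta)\big),$$
with $u_\beta=1$ in case of a tie. Swapping $\theta$ with $\theta'$ and negating $\kappa$ preserves the joint law, the records and the marks.

The run ends with $2J$ slots of $N$ steps, indexed by pairs $(j,u)$. Each block acts in the slot of its stopping level and mark. There, the first $\lfloor M/8\rfloor$ applicants at its gate or pool move to the adjacent outer score. All blocks complete this with probability $1-o(1)$.

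Define $f=\frac12+uh_j/(2B)$ for a history that reaches an outer score in slot $(j,u)$, and $f=\frac12$ otherwise. This is a fixed function of the history alone. The people moved form a uniform subset of each block. Lemma 1 and the variance bound for sampling without replacement therefore give
$$\varphi_t=V(\theta)+O_{\mathbb P}(N^{-1/2}),\qquad V(\theta)=\frac12+\frac{\lfloor M/8\rfloor}{2BMN}\sum_\beta u_\beta v_\beta(\theta_\beta).$$
On $E$, we have $|V(\theta)-V(\theta')|\ge\varepsilon_0:=cA\sqrt{K/N}$.

After filling, gates and pools hold at least $M/8$ people throughout the slots. Summing (5) over blocks, the log of the slots is within divergence $N^{o(1)}K/M=o(1)$ of one generated with every $\theta_\beta=2w$. Up to total variation $o(1)$, any monitor's output is thus a randomized function of the records and marks.

By the swap symmetry, this output is at least $\varepsilon_0/2$ from $V(\theta)$ with probability at least $\mathbb P(E)/2-o(1)\ge2/9-o(1)$. Since $\varepsilon_0\sqrt N\to\infty$, its error exceeds $\varepsilon_0/4$ with probability greater than $1/10$. By averaging, this holds for some fixed initial population and its policy. Finally, $\varepsilon_0\ge c\sqrt{k\log\log N/N}$. ∎

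## C Proofs of the Claims in Section 5

**Proof of Theorem 3.** We may assume that $N$ is large. Put $L=\log N$ and $\eta=L^{-1/40}$. Write $f(x)$ for the value of $f$ on the history that starts at $x$ and never applies.

For an interval $I$ of steps, the estimator of [1] for $n(x)$ is
$$Z_I(x)=\frac1{|I|}\sum_{s\in I}\big(N\,\mathbf 1[X_s=x]-F_s(x)\big).$$
If $a$ is determined before $I$ and $|a|\le a_0$, orthogonality of martingale increments gives
$$\mathbb E\Big(\sum_xa(x)(Z_I(x)-n(x))\Big)^2\le a_0^2N^2/|I|.\tag{9}$$

We also need a form of Lemma 3 that does not involve $k$. Let $\bar\tau=\max(\tau,1)$. With probability $1-o(1)$, nobody applies more than $6\bar\tau L$ times. All scores ever occupied then lie in a fixed set of size $O(N\bar\tau L)$, and $\mathcal L_x=0$ outside it. On that set, $\sum_xW_x\le N\bar\tau L^3$ with probability $1-o(1)$. Applying $\log W\le\log T+W/T$ with $T=(\bar\tau L)^5$ gives, simultaneously for all $S$,
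$$\mathcal L_S\le C|S|\log(\bar\tau L)+CN\bar\tau^{-4}L^{-2}.\tag{10}$$

*Short runs: $t\le\eta N$.* Here $\varphi_t$ is within $\eta$ of $\frac1N\sum_xn(x)f(x)$. By (9), the latter can be estimated to within $4/\sqrt t$ with probability at least $15/16$.

*Long runs: $t\ge\eta^{-3}N$.* Take $S=\{x:\xi_x\ne0\}$ and $r=\|\hat n-n\|_1\ge|S|$. Inequality (2) holds without any condition on $\mathcal L_S$. Together with (10) and $\log(\tau L)=o(\tau)$, it gives $r\le CN\log(\tau L)/\tau$. Hence $\mathcal L_S\le CN\log^2(\tau L)/\tau$. By (3) and Lemma 1, RelinkMonitor has error $O(\eta)$.

*Intermediate runs.* Hold out the last $\lfloor\eta N/2\rfloor$ steps, and use the first $t_0\ge\eta N/2$ steps to define $\hat n$ and $\mu$. By Lemma 1, it suffices to estimate $\mu_n(f)$ to within $O(\eta N)$.

Put $w=\lceil\eta^{-7}\rceil$ and $\ell=\lceil\eta^{-4}\rceil$. Among the scores with an application by time $t_0$, call $x$ *quiet* if, up to that time,

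- at most $w$ steps start or end at $x$, and
- at most $L^3$ applications occur within distance $L$ of $x$.

Let $S$ consist of the other scores with an application. Counting steps gives
$$|S|\le2t/w+(2L+1)t/L^3=O(\eta^4N).$$
Let $m$ equal $\hat n$ on $S$ and $n$ elsewhere. By (10) and (3), $|\mu_m(f)-\mu_n(f)|\le\eta N$.

Of any fixed $r$ people, at least $r\eta/8$ apply by time $t_0$, except with probability $e^{-r\eta/32}$. This is Chernoff's bound for negatively associated indicators. Each person's first application occurs at their initial score. By a union bound, with probability $1-o(1)$ every quiet $x$ has $n(x)\le R:=100L/\eta$, and at most $L^4$ people start within distance $L$ of it. Also, with probability $1-o(1)$, nobody applies more than $L$ times by time $t$. On these events a quiet score is visited by at most $L^4$ people, so
$$|Z_I(x)|\le L^7\qquad\text{for quiet }x\text{ and }|I|\ge N/L.\tag{11}$$

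Now expand
$$\mu_m(f)=\sum_xm(x)f(x)+\sum_{\pi}\mu_m(\pi)\big(f(\pi)-f(x_0(\pi))\big),$$
where $\pi$ ranges over histories with at least one application and $x_0(\pi)$ is the initial score. Histories with more than $\ell$ applications have total mass at most $t/\ell\le\eta N$, so we discard them.

Split (1) as $\mu_m(\pi)=\alpha_\pi\beta_\pi$, where $\alpha_\pi$ collects the factors at scores in $S$ and is known to the monitor. The quantity $\beta_\pi$ has at most $(\ell+1)w$ factors of the form $1/c_s^n$ or $1-1/c_s^n$, with $c_s^n\in[1,2R]$. It may also have a factor $n(x_0)\le R$.

The number $\alpha_\pi$ is the probability that the draws from the urns in $S$ are consistent with $\pi$. Once those draws are fixed, each step has at most $w$ possible predecessors and $w$ possible successors. Therefore, for every step $s$,
$$\sum_{\pi\text{ applying at }s}\alpha_\pi\le\Xi:=\ell^2w^\ell.\tag{12}$$

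With $T_d$ the Chebyshev polynomial of degree $d$, define the polynomial $q$ by
$$zq(z)=1-T_d\Big(\frac{2R+1-2z}{2R-1}\Big)\Big/T_d\Big(\frac{2R+1}{2R-1}\Big).$$
Its coefficients have absolute sum at most $6^d$. For a suitable $d=O(\sqrt R\,\ell\log L)$, we have $|q(z)-1/z|\le1/(\Xi L^3)$ on $[1,2R]$. Replace each $1/c_s^n$ in $\beta_\pi$ by $q(c_s^n)$. By (12), the total error is $O(tR\ell w/L^3)\le\eta N$.

The result is a known polynomial $P(n)$ of degree at most
$$D=O(\ell wd)=O(\eta^{-15.5}L^{1/2}\log L)\le L^{0.9}.$$
Only quiet scores occur in its nonlinear monomials. A history whose $\beta_\pi$ involves $n(x)$ uses one of the at most $w$ steps that start or end at $x$. Thus the coefficients of the monomials containing any one variable have absolute sum at most $1+w\Xi(Cw)^D=N^{o(1)}$.

Divide the held-out steps into consecutive intervals $I_1,\dots,I_D$, each of length at least $N/L$. In every monomial, replace the $j$-th factor $n(x)$ by $Z_{I_j}(x)$. The monitor outputs the resulting value divided by $N$.

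To bound the error, make these replacements in the order $j=1,\dots,D$. The $j$-th round changes the value by $\sum_xa_j(x)(Z_{I_j}(x)-n(x))$, where $a_j$ is determined before $I_j$. On the events above, (11) gives $\|a_j\|_\infty\le N^{o(1)}L^{7D}\le N^{0.1}$. Apply (9) to $a_j\mathbf 1[\|a_j\|_\infty\le N^{0.1}]$. By Chebyshev's inequality, all the changes together are at most $N^{0.7}\le\eta N$ with probability $1-o(1)$. ∎

**Proof of Theorem 4.** Put $D=\lceil2\log N\rceil$ and $t=\lfloor N/(8D)\rfloor$. Form $K=\lfloor N/D^2\rfloor$ blocks, each with $D^2$ people and three scores $x-1,x,x+1$. Any remaining people stay at a spare score.

Independently for each block, draw $i\in\{1,\dots,D\}$ with probability proportional to $\binom{2D}{D+i}$. Place one *visitor* at $x+1$, place $i^2-1$ people at $x$, and place the rest at $x-1$.

The first application at $x+1$ ends in a default. After that, applications at $x$ are repaid if the block is *open*. All other applications are rejected. In the first of two worlds, a block is open when $i$ is even. In the second, it is open when $i$ is odd.

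A finite difference of order $2D$ annihilates polynomials of smaller degree, so
$$\sum_{i=-D}^D(-1)^i\binom{2D}{D+i}p(i^2)=0\qquad\text{whenever }\deg p<D.$$
Hence $\mathbb E[(-1)^ip(i^2)]=0$ if also $p(0)=0$. Taking $p=1$ instead gives
$$|\mathbb E(-1)^i|\ge\binom{2D}D4^{-D}\ge\frac1{2\sqrt D}.$$

With probability $1-o(1)$, every block is sampled fewer than $D$ times. Condition on such a sequence of sampled blocks, which makes the blocks independent. Given whether a block is open, the probability of its log is a polynomial in $i^2$ of degree less than $D$.

If this log contains an application at $x$ after the default, the first such application contributes the factor $i^2$. The log is then equally likely in both worlds, by the identity above. Otherwise its probability does not depend on openness at all. So the laws of the full log in the two worlds are within total variation $o(1)$.

Only visitors can be harmed. A visitor is harmed exactly when they apply once, or when they apply at least twice and their block is closed. The expected harmed fractions in the two worlds therefore differ by
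$$\frac KN\,\mathbb P\big(\mathrm{Bin}(t,1/N)\ge2\big)\,|\mathbb E(-1)^i|\ge cD^{-9/2}.$$
Changing one block's $i$ or one sampled applicant changes the harmed count by at most 2. By the Efron–Stein inequality, the harmed fraction has variance $O(1/N)$ in each world. A monitor whose error is a third of the above difference would thus identify the world with probability $9/10-o(1)$, which is impossible. ∎
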